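# NEARLY MINIMAX ISOTONIC TESTS WITH A LARGE CONTROL GROUP: THREE COVARIATES VERSUS FOUR

Claude

*Autonomous unpublished manuscript*

Consider testing the homogeneity of normal means, with known variance, against the alternative that the mean is nondecreasing in each of $d$ covariates. The $n$ design points are arbitrary, and there is a control group of size $n$. For $d\le3$ and each $\varepsilon>0$, we construct in polynomial time a multiple contrast test whose squared detection distance is within a factor $O(n^\varepsilon)$ of the minimax value for the given design. The likelihood ratio test can lose a factor of order $n^{1/2}/\log^2n$ already for $d=2$. For $d=4$ there is a design with minimax value $O(n^{5/12}\log^2n)$ on which every multiple contrast test of polynomial size needs $n^{1/2-o(1)}$, the rate obtained by ignoring the order. Under the planted clique hypothesis, the same is true of every polynomial time test.

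**1. Introduction.** The standard test of homogeneity against ordered alternatives is the likelihood ratio test $\bar\chi^2$, which is computed from the isotonic regression; see Barlow et al. [5]. Lee [14] gave the Min-Max algorithm for partially ordered isotonic regression, measured its cost by the number of averages computed, and used it to simulate the $P$-value of $\bar\chi^2$. Competing procedures include the maximin contrast of Abelson and Tukey [1] and the multiple contrast tests of Mukerjee, Robertson and Wright [16]. We ask whether any test which can be computed quickly is as powerful as the design permits.

The closest earlier work is that of Wei, Wainwright and Guntuboyina [18]. They determined, up to constants, the detection distance of the likelihood ratio test for convex cones. They showed that the test is minimax in rate for the simple order and for the orthant, but not for every cone. Detection of a set from a given family is studied in [2] and [7]. Computational barriers are known for sparse alternatives [6], [9], [15], and for isotonic estimation with an unknown ordering [17]. In our problem the ordering is known and the alternatives form a convex cone onto which one can project in polynomial time.

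We assume normal errors with known variance and a control group as large as the rest of the sample. The answer then depends on the number of covariates.

With at most three covariates, every design has a test based on polynomially many averages which is minimax within a factor $O(n^\varepsilon)$. The test is constructed in polynomial time in Section 3 and justified in Sections 4 and 5. With four covariates, Section 6 gives a design on which all multiple contrast tests of polynomial size lose a factor $n^{1/12-o(1)}$. Under the planted clique hypothesis, so do all polynomial time tests. A comparison with $\bar\chi^2$ is made in Section 7.

The reason for the difference is geometric. In three dimensions an upper set can be assembled along a binary tree, remembering three points at each node, so that no point is covered many times. A linear program over such trees has two possible outcomes. If it is infeasible, its violated constraints name the averages to be tested. If it is feasible, it defines a branching process whose outcomes no test can detect.

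The device of conditioning on a few ancestors in such a program, and of sampling from its solution, comes from approximation algorithms; see Garg, Konjevod and Ravi [11] and especially Bamas, Li and Rohwedder [4]. Hierarchies of boxes crossed by few lines are familiar in computational geometry [3]. The lower bound uses the second moment method [13].

**2. Some terminology.** Let $X$ be a list of $n\ge2$ points of $\mathbb R^d$, repetitions being allowed, ordered coordinatewise by $\preccurlyeq$. A subset $U$ is an upper set if $x\in U$ and $x\preccurlyeq y$ imply $y\in U$. The smallest upper set containing $T$ is denoted by $U[T]$. Inner products and norms are Euclidean, and $c,C$ denote positive absolute constants which may change from line to line.

We observe independent variates
$$g(x)\sim N(\mu_0+\theta(x),1),\quad x\in X,\qquad g_0\sim N(\mu_0,1/n_0).$$
Here $g_0$ is the mean of $n_0$ control observations, and $n_0=\infty$ corresponds to a known baseline. The control precedes every point of $X$, so the order restriction says that $\theta$ is nonnegative and isotonic. The hypothesis of homogeneity is $H_0:\theta=0$. Put $\nu=1+n/n_0$. The usual noncentrality parameter lies between $\|\theta\|^2/\nu$ and $\|\theta\|^2$.

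All tests have level at most $0.05$. The *separation* $\Delta(\psi)$ of a test $\psi$ is the supremum of $\|\theta\|^2$ over the ordered means at which its power is less than $0.95$. The minimax separation of the design is
$$\Delta^*=\inf_\psi\Delta(\psi).$$
Replicating the experiment $k$ times has the effect of multiplying $\|\theta\|^2$ by $k$. Thus $\Delta(\psi)/\Delta^*$ is the factor in sample size lost by using $\psi$.

A *multiple contrast test* of size $R$ rejects when at least one of $R$ given linear functions of the observations exceeds its critical value. For nonempty $A\subset X$, let $\mathrm{Av}(A)$ be the average of $g$ over $A$, and let
$$Z(A)=|A|^{1/2}\{\mathrm{Av}(A)-g_0\}.$$
The test based on a list $\mathcal A$ of sets rejects when
$$\max_{A\in\mathcal A}Z(A)>\{2\nu\log(20|\mathcal A|)\}^{1/2}.\tag{2.1}$$

LEMMA 2.1. *The test (2.1) has level at most $0.05$. Suppose that for each nonempty upper set $U$ there is an $A\in\mathcal A$ with $|A\cap U|^2/|A|\ge|U|/\lambda$. Then its separation is at most $C\nu\lambda\log(en)\log(20|\mathcal A|)$.*

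PROOF. The variate $Z(A)$ is normal with mean $|A|^{-1/2}\sum_{x\in A}\theta(x)$ and variance at most $\nu$. The level follows from the union bound.

Let $\theta\ne0$ and let $\theta_{(k)}$ be its $k$th largest value. Since $\|\theta\|^2\le\log(en)\max_kk\theta_{(k)}^2$, there is an $a>0$ such that the upper set $U=[\theta\ge a]$ satisfies
$$a^2|U|\ge\|\theta\|^2/\log(en).\tag{2.2}$$
As $\theta\ge a1_U$, some $Z(A)$ has a mean of at least $\|\theta\|/\{\lambda\log(en)\}^{1/2}$. The power exceeds $0.95$ once this mean exceeds the critical value by $2\nu^{1/2}$. □

**3. The construction of the test.** Let $d\le3$ and fix an integer $r\ge1$. Put
$$L=\lceil\log_2n\rceil,\qquad\Lambda=150(L+1)^4,\qquad q=\lceil(6L+1)/r\rceil.$$
Consider the complete binary tree with generations $0,\dots,rq-1$. A *label* for a node $v$ is a triple $(S_v,T_v,s_v)$, where $S_v$ and $T_v$ are subsets of $X$ with at most three elements each, and $s_v\in\{0,\dots,\Lambda n\}$. The label determines the set
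$$D_v=U[T_v]-U[S_v].$$
A labelling is *consistent* if

(a) $S_v$ is empty at the root, and $S_v=T_u$ when $u$ is the parent of $v$;

(b) $s_v$ equals $|D_v|$ plus the sum of $s_u$ over the children $u$ of $v$, if any.

For a consistent labelling, let $f_v$ be the sum of the indicators $1_{D_u}$ over $v$ and its descendants, and let $f$ be this function at the root. The number $s_v$ at the root equals $\sum_xf(x)$ and is called the *mass*. We have
$$[f\ge1]=\bigcup_vU[T_v].\tag{3.1}$$
Indeed, if $x\in U[T_v]$, then $x\in D_u$ for the first node $u$ on the path from the root to $v$ with $x\in U[T_u]$. In particular $[f\ge1]$ is an upper set.

A node is *marked* if its generation is a multiple of $q$. A *state* consists of a node, a label for it, and a label for each of its marked ancestors. Given an integer $s$, we admit at the root only labels with $S_v=\emptyset$ and $s_v=s$, and at a leaf only labels with $s_v=|D_v|$. A *move* consists of a nonleaf state and labels for the two children which satisfy (a) and (b). It determines the states of both children. There are $n^{O(r)}$ states and moves.

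PART I. *The linear systems.* Attach a nonnegative variable $p$ to every state and every move, subject to the following equations.

1. The sum of $p$ over the root states is 1.
2. For a nonleaf state $\omega$, $p(\omega)$ is the sum of $p$ over the moves starting from $\omega$.
3. For a nonroot state $\omega$, $p(\omega)$ is the sum of $p$ over the moves producing $\omega$.

Write $D(\omega)$ for the set $D_v$ belonging to a state $\omega$ of $v$. If $v$ is unmarked, let $G_\omega=p(\omega)1_{D(\omega)}$. If $v$ is marked, let
$$G_\omega=\sum_{\omega'}p(\omega')1_{D(\omega')},$$
where $\omega'$ runs over those states of $v$ and of its descendants which agree with $\omega$ on the labels of $v$ and of its marked ancestors. For an integer $b\ge1$, the system $\mathrm{LP}(s,b)$ consists of the conditions above and the inequalities
$$\sum_{x\in A}G_\omega(x)\le\Lambda\min\big\{|A|,\lceil(b|A|)^{1/2}\rceil\big\}\,p(\omega)\tag{3.2}$$
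for all states $\omega$ and all nonempty $A\subset X$.

PART II. *The list.* A violated inequality (3.2), if there is one, can be found by sorting the values of each $G_\omega$. Given such a routine, the ellipsoid method decides feasibility in time polynomial in the number of variables and in the length of a single inequality [12, Theorem 6.4.1].

If the system is infeasible, then the constraints returned during the run are already infeasible, because the same run is valid for the system consisting of those constraints alone. In this case record the sets $A$ which occur in them.

Do this for $1\le s\le\Lambda n$ and $1\le b\le n$. Let $\mathcal A$ consist of all recorded sets and all singletons, and let $\psi_r$ be the test (2.1). Let $b(s)$ be the least $b\le n$ for which $\mathrm{LP}(s,b)$ is feasible, and put
$$\hat\Delta=\max_s\,s/b(s),$$
the maximum being over those $s$ for which $b(s)$ exists. The construction uses only the design. Its running time, and hence $|\mathcal A|$, is $n^{O(r)}$.

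THEOREM 3.1. *For every design with $d\le3$, every $n_0$ and every $r\ge1$,*
$$\frac{c\,\hat\Delta}{r^5n^{18/r}\log^{15}n}\le\Delta^*\le\Delta(\psi_r)\le C\nu r\,\hat\Delta\log^2n.\tag{3.3}$$

Suppose that $n_0\ge n$. A fixed $r>18/\varepsilon$ then gives a polynomial time test with separation $O(n^\varepsilon)\Delta^*$, uniformly over designs. The choice $r=\lceil\log n\rceil$ gives separation at most $C\Delta^*\log^{23}n$ in time $n^{O(\log n)}$. In either case $\hat\Delta$ determines the minimax separation to the same accuracy.

**4. Labelling an upper set.** The restriction $d\le3$ is needed only for the following theorem.

THEOREM 4.1. *If $d\le3$, every nonempty upper set $U$ has a consistent labelling with $1_U\le f\le\Lambda1_U$.*

PROOF. By adding constant coordinates and passing to ranks, we may assume that the points lie in $\{0,\dots,2^L-1\}^3$. A dyadic interval is one obtained from $\{0,\dots,2^L-1\}$ by repeated halving. Let $P$ consist of the minimal points of $U$, with one copy of each, and let
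$$\phi(y_1,y_2)=\min\{x_3:x\in P,\ x_1\le y_1,\ x_2\le y_2\},$$
with $\min\emptyset=\infty$. This function is nonincreasing in each argument, and $\phi(x_1,x_2)=x_3$ for $x\in P$. For dyadic intervals $J$ and $I$, put
$$H(J,I)=\{y_2:\phi(y_1,y_2)\in I\text{ for all }y_1\in J\}.$$
By monotonicity, $H(J,I)$ is an interval, possibly empty.

*The division.* Starting from the whole cube, we form boxes $J\times K\times I$, with $J,I$ dyadic and $K$ an interval. A box containing at least two points of $P$ is divided in one stage as follows. Cut $K$ into its parts below, inside and above $H(J,I)$, making no cut if $H(J,I)$ is empty. Then halve each piece which still contains at least two points of $P$: halve $I$ for the inside piece, and halve $J$ for any other piece.

The halving is always possible. If $|J|=1$, every point of $P$ in the box lies in the inside piece. If $|I|=1$, the inside piece contains at most one point of $P$. For if it contained $x$ and $x'$, we could assume $x_1<x_1'$. Then $\phi(x_1,x_2')=x_3'$, so some point of $P$ would lie strictly below $x'$.

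A box with $|J|=|I|=1$ contains at most one point of $P$, so the process ends after at most $2L$ stages. Each stage consists of three binary splits, some of which may be trivial. After padding with trivial splits, we obtain a set $P_v\subset P$ at each node of our tree. The sets at the children of a node partition its set, and each leaf has at most one point.

Let $T_v$ consist of one minimizer over $P_v$ of each of the three coordinates, with $T_v=\emptyset$ if $P_v=\emptyset$. Define $S_v$ and $s_v$ by (a) and (b). By (3.1), $[f\ge1]=U$. It remains to show that $f\le\Lambda$, which also ensures that $s_v\le\Lambda n$.

*The multiplicity.* Say that $y$ *crosses* a box $Q$ in coordinate $i$ if $y_i$ lies between the least and the greatest $i$th coordinates of the points of $P\cap Q$, inclusive.

Suppose that $y\in D_v$, where $v$ has parent $u$. Since $y$ lies above a point of $P_u$, each $y_i$ is at least the minimum of coordinate $i$ over $P_u$. If $y_i$ were at least the maximum over $P_u$ for two values of $i$, then $y$ would lie above the minimizer of the remaining coordinate, contrary to $y\notin U[T_u]$. Hence $|P_u|\ge2$, and $y$ crosses in two coordinates the box in whose division $v$ was created. One stage creates at most 14 nodes. Therefore $f(y)$ is at most 1 plus 14 times the number of divided boxes which $y$ crosses in two coordinates.

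We count these boxes $Q=J\times K\times I$. Divided boxes with the same $J$ and $I$ have undergone the same number of stages, so their intervals $K$ are disjoint.

*Coordinates 1 and 3.* There are $(L+1)^2$ pairs $(J,I)$ with $y_1\in J$ and $y_3\in I$. The left endpoint of $K$ is $0$, or $\min H(J',I')$, or $1+\max H(J',I')$, for some dyadic $J'\supset J$ and $I'\supset I$. There are thus at most $3(L+1)^4$ boxes.

*Coordinates 1 and 2.* Since $y_2\in K$, the pair $(J,I)$ determines the box. There are $L+1$ choices of $J$. Unless $I$ is the whole range, its dyadic parent $I'$ was halved in an inside piece containing $Q$, so that $\phi(y_1,y_2)\in I'$. There are thus at most $2L+1$ choices of $I$.

*Coordinates 2 and 3.* Again $(J,I)$ determines the box, and there are $L+1$ choices of $I$. Choose $x,x'\in P\cap Q$ with $x_2\le y_2\le x_2'$. Then
$$\phi(x_1,y_2)\le x_3,\qquad\phi(x_1',y_2)\ge x_3'.$$
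Unless $J$ is the whole range, its dyadic parent $J'$ was halved in a piece $J'\times K'\times I'\supset Q$ with $y_2\notin H(J',I')$. On $J'$, the nonincreasing function $\phi(\cdot,y_2)$ therefore takes a value at most $\max I'$, a value at least $\min I'$, and a value outside $I'$. It follows that $J'$ contains either the first argument at which this function is at most $\max I'$, or the first at which it is less than $\min I'$. As $y_3\in I'$, there are at most $1+4(L+1)^2$ choices of $J$.

The three counts total at most $10(L+1)^4$, so $f\le\Lambda$. □

**5. Justification of the test.** We shall prove the two sides of (3.3) separately.

THEOREM 5.1. *For every nonempty upper set $U$ there is an $A\in\mathcal A$ with $|A\cap U|^2/|A|\ge|U|/(2\hat\Delta)$.*

PROOF. Take the labelling of Theorem 4.1. Its mass $s$ satisfies $|U|\le s\le\Lambda n$. Put $p=1$ on the states and moves which occur in it, and $p=0$ elsewhere. The equations of Part I hold, and $G_\omega\le\Lambda p(\omega)1_U$ for every $\omega$. Thus $p$ satisfies $\mathrm{LP}(s,n)$, and $b(s)$ exists. Since $b(s)\ge|U|/\hat\Delta$, it suffices to find $A\in\mathcal A$ with $|A\cap U|^2/|A|\ge b(s)/2$.

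If $b(s)=1$, take a singleton in $U$. Otherwise let $b=b(s)-1$. Then $p$ violates one of the inequalities recorded for $\mathrm{LP}(s,b)$. For the corresponding set $A$,
$$|A\cap U|>\min\big\{|A|,\lceil(b|A|)^{1/2}\rceil\big\}.$$
The left side is at most $|A|$. Hence $|A\cap U|^2/|A|>b\ge b(s)/2$. □

Now let $p$ be any solution of $\mathrm{LP}(s,b)$. Draw the root state according to $p$. Thereafter let each nonleaf node in state $\omega$ independently choose a move, with probability equal to the value of that move divided by $p(\omega)$. This branching process produces a consistent labelling of mass $s$. By induction on the generation, each state $\omega$ occurs with probability $p(\omega)$.

Discard the states of probability zero and put $F_\omega=G_\omega/p(\omega)$. The state of a marked node can be read from the state of any of its descendants. Therefore
$$F_\omega=E(f_v\mid v\text{ is in state }\omega)\quad\text{if }v\text{ is marked}.\tag{5.1}$$
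For every state, $F_\omega\ge1_{D(\omega)}$. Put $\Gamma=r2^{q+3}$.

LEMMA 5.2. *Let $z\ge0$ and $M>0$ satisfy $\langle z,F_\omega\rangle\le M$ for all $\omega$. Then*
$$E\exp\{\langle z,f\rangle/(\Gamma M)\}\le e^{1/8}.$$

PROOF. Let $t=1/(\Gamma M)$ and $\kappa_j=\{1+1/(2r)\}^j$, so that $\kappa_j<2$ for $j\le r$. We claim that, for $1\le j\le r$ and a state $\omega$ of a node $v$ in generation $(r-j)q$,
$$E(e^{t\langle z,f_v\rangle}\mid\omega)\le\exp(\kappa_jt\langle z,F_\omega\rangle).\tag{5.2}$$

Let $W$ be the sum of $\langle z,1_{D_u}\rangle$ over $v$ and its descendants fewer than $q$ generations below it. If $j>1$, add the terms $\langle z,F_{\omega(u)}\rangle$ for the descendants $u$ exactly $q$ generations below $v$, where $\omega(u)$ is the state of $u$. Then $0\le W\le2^{q+1}M$, and $E(W\mid\omega)=\langle z,F_\omega\rangle$ by (5.1).

Given the states which enter $W$, the remaining subtrees are independent. By induction, or directly if $j=1$, the left side of (5.2) is at most $E(e^{\kappa_{j-1}tW}\mid\omega)$. The exponent lies in $[0,1/(2r)]$, and on this interval $e^x\le1+\{1+1/(2r)\}x$. This proves (5.2).

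At the root the bound is at most $e^{2/\Gamma}$, and $\Gamma\ge16$. □

THEOREM 5.3. *If $\mathrm{LP}(s,b)$ is feasible, then*
$$\Delta^*\ge\frac{c\,s}{b\,r^5n^{18/r}\log^{15}n}.$$

PROOF. By (3.2), the $k$th largest value of $F_\omega$ is at most $\Lambda\min\{1,2(b/k)^{1/2}\}$. Hence $F_\omega\le\Lambda$ and
$$\|F_\omega\|^2\le M:=4\Lambda^2b\log(en).$$
Lemma 5.2 applies to each $z=F_\omega$ with bound $M$, by the Cauchy–Schwarz inequality. It also applies to the indicator of each point with bound $\Lambda$.

Let $\Omega$ be the number of states and $\tau=\log\{100(\Omega+n)\}$. By Markov's inequality, the event
$$\mathcal E=\big[\langle F_\omega,f\rangle\le\Gamma M\tau\text{ for all }\omega,\text{ and }\max_xf(x)\le\Gamma\Lambda\tau\big]$$
has probability at least $0.98$.

Take $\mu_0=0$ and $a^2=1/(\Gamma^2M\tau)$. As a prior for $\theta$, use the law of $a1_{[f\ge1]}$ given $\mathcal E$. This function is nonnegative and isotonic by (3.1). Since $\sum_xf(x)=s$, it satisfies
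$$\|\theta\|^2\ge\frac{a^2s}{\Gamma\Lambda\tau}=\frac{s}{4b\,\Gamma^3\Lambda^3\tau^2\log(en)}.\tag{5.3}$$

The second moment under $H_0$ of the likelihood ratio of this mixture is $Ee^{\langle\theta,\theta'\rangle}$, where $\theta,\theta'$ are independent draws from the prior. If they arise from $f$ and $f'$, then $\langle\theta,\theta'\rangle\le a^2\langle f,f'\rangle$. For each fixed $f'$ satisfying $\mathcal E$, Lemma 5.2 applies to $z=f'$ with bound $\Gamma M\tau$. Consequently
$$Ee^{\langle\theta,\theta'\rangle}\le e^{1/8}/0.98<1.16.$$
The total variation distance between the mixture and the null distribution is thus at most $\frac12(0.16)^{1/2}=0.2$. Every test has power at most $0.25$ at some $\theta$ satisfying (5.3).

Finally, $\Gamma\le Crn^{6/r}$, $\Lambda\le C\log^4n$ and $\tau\le Cr\log n$. □

Theorem 5.3 gives the first inequality in (3.3). Theorem 5.1 and Lemma 2.1 give the last. This completes the proof of Theorem 3.1.

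**6. A design with four covariates.** For $1\le i,j\le m$, let $X_m\subset\mathbb R^4$ contain
$$\text{the cells }(i,-i,j,-j),\qquad\text{the rows }(i,-i,m+1,0),\qquad\text{the columns }(m+1,0,j,-j).$$
Rows and columns are called margins. Each cell precedes its own row and its own column, and no other two distinct points are comparable. Thus $n=m^2+2m$. We take $n_0=n$ and assume that $m$ is large.

The ordinary chi-square test of homogeneity, which ignores the order, has separation at most $Cn^{1/2}$. A scan over submatrices, as in [7], does better.

THEOREM 6.1. *For the design $X_m$, $\Delta^*\le Cn^{5/12}\log^2n$.*

PROOF. Put $l=\log m$. Use $Z(A)$ with critical value $Cl^{1/2}$ when $A$ is a singleton, the set of all margins, or the set of all cells. Also use $Z(A)$ with critical value $C(kl)^{1/2}$ when $A$ is a submatrix of cells having $k$ rows and columns in all. There are at most $(2m)^k$ such submatrices, so the level is at most $0.05$ for suitable $C$.

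Suppose that the power at $\theta\ne0$ is less than $0.95$. Then the mean of each statistic is at most a constant times its critical value. Choose $a$ and $U$ as in (2.2), and let $U$ contain $k\ge1$ margins and $h$ cells. These cells lie in the submatrix spanned by the $k$ margins, which has at most $k^2$ cells. The four kinds of statistics give
$$a\le Cl^{1/2},\qquad ak\le C(ml)^{1/2},\qquad ah\le Cml^{1/2},\qquad ah\le Ck^{3/2}l^{1/2}.$$
Hence $a^2k\le Cm^{1/2}l$, and
$$a^2h=(ak)(ah)/k\le Cm^{1/2}l\min(m/k,k^{1/2})\le Cm^{5/6}l.$$
The result follows from (2.2). □

The next theorem requires no computational hypothesis. We use Nazarov's inequality [8]: if $W_1,\dots,W_R$ are jointly normal with mean 0 and variance 1, then for all $t_1,\dots,t_R$ and $\delta>0$,
$$\Pr(W_j\le t_j\text{ for all }j)-\Pr(W_j\le t_j-\delta\text{ for all }j)\le\delta\{(2\log R)^{1/2}+2\}.\tag{6.1}$$
For $\eta,\eta'\in\{0,1\}^m$, let $U(\eta,\eta')$ be the upper set consisting of the rows with $\eta_i=1$, the columns with $\eta_j'=1$, and the cells with $\eta_i\eta_j'=1$.

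THEOREM 6.2. *For the design $X_m$, every multiple contrast test of size $R$ has separation at least $cn^{1/2}/\log^3(Rn)$.*

PROOF. Scale each linear function to have variance 1. Its coefficients on $X_m$ form a matrix $B$ for the cells and vectors $u,u'$ for the rows and columns, with total sum of squares at most 1.

Let the entries of $\eta,\eta'$ be independent Bernoulli variates with mean $m^{-1/2}$, and put $t^2=\log(Rn)$. For fixed $z\in\mathbb R^m$ we have $|E\langle z,\eta\rangle|\le\|z\|$, so Hoeffding's inequality gives
$$\Pr\{|\langle z,\eta\rangle|>(1+t)\|z\|\}\le2(Rn)^{-2}.$$
Apply this with $\eta'$ to $u'$ and to each row of $B$. Then, given $\eta'$, apply it with $\eta$ to $u$ and to $B\eta'$. There are $R(m+3)$ applications in all. With probability tending to 1, every one of the linear functions satisfies
$$|\langle\eta,B\eta'\rangle+\langle u,\eta\rangle+\langle u',\eta'\rangle|\le(1+t)^2+2(1+t)\le C\log(Rn),$$
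and also $|U(\eta,\eta')|\ge m/4$.

Fix such $\eta,\eta'$. Let $\mu_0=0$ and $\theta=a1_{U(\eta,\eta')}$, where $a=c\log^{-3/2}(Rn)$. Each linear function is shifted by at most $Ca\log(Rn)$. By (6.1), the power is at most $1/2$ if $c$ is small, while $\|\theta\|^2\ge a^2m/4$. □

In particular, a multiple contrast test which comes within a factor $n^{1/24}$ of $\Delta^*$ must have size at least $\exp(n^{1/72-o(1)})$.

For general tests we use the following standard, unproved hypothesis; compare [6] and [15].

PLANTED CLIQUE HYPOTHESIS. *Fix $0<\varepsilon<1/2$. Consider distinguishing a uniformly random graph on $N$ vertices from one in which a clique has been added on $\lfloor N^{1/2-\varepsilon}\rfloor$ randomly chosen vertices. For every randomized polynomial time algorithm, the sum of the two error probabilities has lower limit at least $1/2$ as $N\to\infty$.*

A polynomial time test is a randomized polynomial time algorithm which receives the observations rounded to polynomially many binary digits.

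THEOREM 6.3. *Under the planted clique hypothesis, every polynomial time test has separation at least $n^{1/2-o(1)}$ for the designs $X_m$.*

PROOF. Suppose that a test has separation at most $n^{1/2-2\varepsilon}$ for infinitely many $m$, where $0<\varepsilon<1/4$. Given a graph on $N$ vertices, put $m=\lfloor N/\log N\rfloor$; every large $m$ arises in this way. Let $B_{ij}$ indicate an edge between vertices $i$ and $m+j$, and put $\pi=\lfloor N^{1/2-\varepsilon}\rfloor/N$.

If a clique is planted, the indicators that the first $2m$ vertices belong to it are a sample without replacement. By [10], their law is within total variation distance $O(m/N)=o(1)$ of that of independent Bernoulli variates with mean $\pi$. We may therefore treat them as independent.

We convert bits into normal variates as in [15]. Let $\varphi$ be the standard normal density, and put
$$a=1/\log m,\qquad\ell(y)=\min(2,e^{ay-a^2/2}).$$
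Then $\int\ell\varphi=1-\delta$, where $\delta$ decreases faster than any power of $m$. Let $\varphi_1$ and $\varphi_0$ be the densities proportional to $\ell\varphi$ and $(2-\ell)\varphi$. In total variation, $\varphi_1$ is within $\delta$ of $N(a,1)$, and $(\varphi_0+\varphi_1)/2$ is within $\delta$ of $N(0,1)$.

The margins must carry a signal at the unknown clique. To arrange this, we draw them first and then thin the clique:

1. Draw each margin observation $y$ from $N(0,1)$, and retain that margin with probability $\ell(y)/2$.
2. Replace $B_{ij}$ by a fresh fair bit unless both its row and its column are retained.
3. Draw the observation at cell $(i,j)$ from $\varphi_{B_{ij}}$, and draw $g_0$ from $N(0,1/n_0)$.

By rejection sampling, the rounded observations can be generated in polynomial time with total variation error $o(1)$.

If there is no clique, the bits are fair, mutually independent and independent of the margins. The data are then within $o(1)$ of the null distribution.

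If there is a clique, let $\eta,\eta'$ indicate the retained rows and columns which belong to it. Their entries are independent Bernoulli variates with mean $\pi(1-\delta)/2$. Given $\eta,\eta'$, the observations are independent. Those in $U(\eta,\eta')$ have density $\varphi_1$, and the other cells have density $(\varphi_0+\varphi_1)/2$. The other margins have density proportional to $(1-\pi\ell/2)\varphi$, whose chi-square divergence from $\varphi$ is $O(\pi^2)$.

Since $m\pi^2\to0$ and $n\delta\to0$, the conditional law of the data is within $o(1)$ of our model with $\theta=a1_{U(\eta,\eta')}$, uniformly in $\eta,\eta'$. With probability tending to 1,
$$\|\theta\|^2\ge a^2(m\pi/4)^2=n^{1/2-\varepsilon-o(1)}.$$
The test therefore detects the clique with total error at most $0.1+o(1)$ along an infinite sequence of $N$, contrary to the hypothesis. □

By adding constant coordinates, the three theorems extend to every $d\ge4$.

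**7. A comparison with the likelihood ratio test.** The statistic $\bar\chi^2$ cannot replace $\psi_r$ in Theorem 3.1, even in the plane. Let $n=2k$ and $n_0=n$. Let $X$ consist of the antichain $(i,-i)$, $1\le i\le k$, and the chain $(k+j,j)$, $1\le j\le k$, which lies above it. The lower bound below is in the spirit of the general formula in [18], but has a short direct proof.

THEOREM 7.1. *For this design and large $n$, $\Delta^*\le C\log^2n$, whereas the $\bar\chi^2$ test has separation at least $cn^{1/2}$.*

PROOF. At least half of the points of any nonempty upper set lie in the chain, where they form a final segment. Lemma 2.1, applied to the list of final segments, gives the first assertion.

For the second, include the control in the inner product with weight $n_0$. Then $\bar\chi^2=\|\Pi g\|^2$, where $\Pi$ is the projection on the cone of isotonic functions with weighted mean zero. Let $g$ have the null distribution with $\mu_0=0$.

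Consider the indicator of the chain together with those points of the antichain at which $g>0$. After centering, this function belongs to the cone and has norm at most $n^{1/2}$. Its inner product with $g$ is at least $cn$ with probability tending to 1. Hence $\bar\chi^2\ge cn$ with probability tending to 1.

The null law of $\bar\chi^2$ is a mixture of chi-square laws [5], and by Stirling's formula every chi-square density is at most $Cx^{-1/2}$ at $x>0$. Thus any interval of length $2\gamma n^{1/2}$ has null probability at most $C\gamma+o(1)$.

Let $\theta$ equal $\rho$ at the top of the chain and 0 elsewhere, where $\rho^2=\gamma n^{1/2}$. Since $g-\Pi g$ lies in the polar cone,
$$\|\Pi(g+\theta)\|\le\|\Pi g+\theta\|.$$
The values of $\Pi g$ are bounded by the range of $g$, which is at most $C(\log n)^{1/2}$ with probability tending to 1. On this event, adding $\theta$ raises $\bar\chi^2$ by at most $\rho^2+C\rho(\log n)^{1/2}\le2\rho^2$. The power at $\theta$ is therefore at most $0.05+C\gamma+o(1)$, which is less than $0.95$ for small $\gamma$. □

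The results are collected in Table 7.1.

TABLE 7.1
*Largest value of $\Delta(\psi)/\Delta^*$ over designs, for $n_0=n$; lower bounds hold for the sizes $n$ used above*

| Test | $d=2,3$ | $d\ge4$ |
|---|---|---|
| Likelihood ratio | at least $cn^{1/2}/\log^2n$ | at least $cn^{1/2}/\log^2n$ |
| Multiple contrasts of polynomial size | $O(n^\varepsilon)$ attainable | at least $n^{1/12-o(1)}$ |
| Polynomial time | $O(n^\varepsilon)$ attainable | at least $n^{1/12-o(1)}$, under the planted clique hypothesis |

The exponents in Theorem 3.1 have not been optimized, and the construction is not proposed for routine use. We do not know whether the factor $n^\varepsilon$ can be reduced to a power of $\log n$ in polynomial time.

The condition $n_0\ge n$ can be met by at most doubling an experiment in which a control is available. Without a large control group, the positive and negative parts of the centered mean can cancel in an average. Whether nearly minimax tests can then be computed for $d=2,3$ remains open.
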